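\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Delf}{\mathbf{\Delta}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\smat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\title{A Short Proof of the Dynamic S-Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic S-procedure concerns a repeated, stable, linear time-invariant
uncertainty whose Nyquist plot lies in a disk or half-plane symmetric about the
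real axis. It turns a linear matrix inequality certifying the positivity of a
dynamic scaling into a finite-horizon integral quadratic constraint with
terminal cost. We prove this result by writing the constrained quantity as a sum
of two nonnegative terms. The proof consists of one truncation, one exchange of
integrals, the product rule and Parseval's identity. It needs no
Kalman--Yakubovich--Popov lemma, no storage function for the uncertainty and no
factorization, and it also admits delays and nonstrict certificates. The
associated robust stability tests for rational uncertainties are proved as well.
\end{abstract}

\section{Introduction}

The S-procedure derives new quadratic inequalities from given ones by weighting
the latter with positive multipliers. If an uncertainty is linear and
time-invariant (LTI), these weights may depend on frequency. This is a basic
source of integral quadratic constraints (IQCs) on the infinite horizon
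\citep{MegRan97}. Bounds on transients, however, call for constraints on finite
horizons.

Such constraints were used by \citet{Bal02} for scalings with a positive
definite middle matrix. \citet{Sei15} and \citet{SchVee18} obtain them for large
classes of multipliers from canonical factorizations and Riccati equations. The
latter paper introduces IQCs with a terminal cost and shows, for parametric
uncertainties, that this cost can be constrained by linear matrix inequalities
(LMIs); see \citet{SchKoe22} for discrete time. For a repeated dynamic
uncertainty with Nyquist plot in a disk or half-plane, a result of this kind is
due to \citet{Sch21}. \citet{HolSch22} call it a dynamic S-procedure and give a
simplified proof, which is the simplest earlier one known to us. They construct
a storage function for the uncertainty with the Kalman--Yakubovich--Popov (KYP)
lemma, determine its sign, and lift it by Kronecker products to a larger system.

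The aim of this note is to show that this whole construction can be omitted. We
cut off the input \emph{and the state} of the scaling filter at the end of the
horizon and pass the resulting signal through the uncertainty. Parseval's
identity then gives a formula for the left-hand side of the IQC from which its
sign can be read off. This proves Theorem~5 of \citet{HolSch22} under weaker
hypotheses, and their Theorem~6 follows by the usual dissipation argument.

\medskip
\noindent\textit{Outline.}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} contains the
main result, its proof and a comparison with earlier arguments.
Section~\ref{sec:var} treats full blocks and LMI regions, and
Section~\ref{sec:ex} examines the two sign hypotheses. After the conclusion in
Section~\ref{sec:con}, an appendix supplies the proofs of the stability tests.
The proof of the main result does not use the appendix.

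\medskip
\noindent\textit{Notation.}
We write $L_2$ ($L_{2e}$) for the real vector-valued signals on $[0,\infty)$
that are (locally) square integrable. \emph{All signals are extended by zero to
negative times.} The Fourier transform of $e\in L_2$ is $\hat e$, and Parseval's
identity is used in the form
$\int_0^\infty e^\top Ne\,dt=\frac1{2\pi}\int_\R\hat e^*N\hat e\,d\omega$ for a
constant matrix $N$. Further, $\Sym^n$ is the set of real symmetric $n\times n$
matrices, $^*$ is the conjugate transpose, $\otimes$ is the Kronecker product,
and $\col$ and $\diag$ stack their arguments vertically and diagonally.

\section{Preliminaries}\label{sec:pre}

We study the feedback loop
\begin{equation}\label{eq:loop}
 \dot x=Ax+Bw,\qquad z=Cx+Dw,\qquad w=\Delta(z)
\end{equation}
with real matrices $A,B,C,D$ and $x(0)\in\R^n$. Given a value set
$\Vb\subset\C^{l\times k}$, the class $\Delf(\Vb)$ consists of the LTI systems
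$\Delta$, started at rest, whose transfer matrix is real rational, proper and
stable with $\Delta(i\omega)\in\Vb$ for all $\omega\in\R\cup\{\infty\}$.

\begin{defi}
The loop \eqref{eq:loop} is \emph{robustly stable} if $I-DV$ is invertible for
every $V\in\Vb$ and if, for some constant $c$, all trajectories for all
$\Delta\in\Delf(\Vb)$ obey $\sup_{t\ge0}\|x(t)\|\le c\|x(0)\|$ and $x(t)\to0$ as
$t\to\infty$.
\end{defi}

Until Section~\ref{sec:var} we fix $P_0=\smat{q&s\\s&r}\in\Sym^2$ and take
\begin{equation}\label{eq:V}
 \Vb=\{vI_k: v\in\C,\ p(v)\ge0\},\qquad p(v):=q+s(v+\bar v)+r|v|^2 .
\end{equation}
Disks and half-planes are described with $r\le0$. Each $\Delta\in\Delf(\Vb)$
then equals $\delta I_k$ for a scalar system $\delta$, which acts on a signal $e$
of any dimension by
\begin{equation}\label{eq:conv}
 (\delta e)(t)=\int_{[0,\infty)}e(t-\tau)\,\mu(d\tau).
\end{equation}
The impulse response $\mu$ is a point mass at zero plus an exponentially decaying
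density. Our main result only needs that $\mu$ is a finite real measure, so that
delays are allowed too. Any such $\delta$ is causal and maps $L_2$ into $L_2$,
with $\widehat{\delta e}(\omega)=\delta(i\omega)\hat e(\omega)$ and
$\delta(i\omega)=\int\exp(-i\omega\tau)\,\mu(d\tau)$.

\section{Main Result}\label{sec:main}

A dynamic multiplier $\Psi^*P\Psi$ is specified by a real symmetric matrix $P$
and a filter $\Psi$,
\begin{equation}\label{eq:filter}
 \dot\xi=A_\Psi\xi+B_\Psi u,\qquad y=C_\Psi\xi+D_\Psi u,\qquad\xi(0)=0 .
\end{equation}
The next definition is due to \citet{SchVee18}.

\begin{defi}
An uncertainty $\Delta$ satisfies the \emph{finite-horizon IQC with terminal cost
matrix $Z$} for $\Psi^*P\Psi$ if, for every $z\in L_{2e}$ and $T\ge0$, the
response of \eqref{eq:filter} to $u=\col(z,\Delta(z))$ obeys
\[
 \mathcal I_T:=\int_0^Ty^\top Py\,dt+\xi(T)^\top Z\xi(T)\ \ge\ 0 .
\]
\end{defi}

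Let $\psi$ be a filter with $k$ inputs, $m_\psi$ outputs and a real realization
$(A_\psi,B_\psi,C_\psi,D_\psi)$ of order $n_\psi$. We realize
$\Psi=\diag(\psi,\psi)$ by $J_\Psi=\diag(J_\psi,J_\psi)$ for $J\in\{A,B,C,D\}$,
and we write $u_i,\xi_i,y_i$ for the input, state and output of the $i$th copy of
$\psi$. Positivity of the scaling $\psi^*M\psi$ is certified by means of
\[
 K=K(Y,M):=\mat{A_\psi^\top Y+YA_\psi&YB_\psi\\B_\psi^\top Y&0}
 +\mat{C_\psi&D_\psi}^\top M\mat{C_\psi&D_\psi}.
\]
By the product rule, we have almost everywhere
\begin{equation}\label{eq:product}
 y_i^\top My_j+\frac d{dt}\big(\xi_i^\top Y\xi_j\big)
 =\mat{\xi_i\\u_i}^\top K\mat{\xi_j\\u_j}.
\end{equation}

\begin{theo}\label{th:main}
Let $r\le0$, and let $Y\in\Sym^{n_\psi}$ and $M\in\Sym^{m_\psi}$ satisfy
$K(Y,M)\succeq0$. Let $\delta$ be given by \eqref{eq:conv} with a finite real
measure $\mu$, and suppose $p(\delta(i\omega))\ge0$ for all $\omega\in\R$. Then
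$\delta I_k$ satisfies the finite-horizon IQC with terminal cost matrix
$P_0\otimes Y$ for $\Psi^*(P_0\otimes M)\Psi$. In particular, so does every
$\Delta\in\Delf(\Vb)$.
\end{theo}

\begin{proof}
Fix $z\in L_{2e}$ and $T\ge0$, so that $u_1=z$ and $u_2=\delta z$. Define
$f,g\in L_2$ by
\[
 f:=\col(\xi_1,u_1)\ \text{ on }[0,T],\qquad f:=0\ \text{ on }(T,\infty),
 \qquad g:=\delta f .
\]
Since $\mu$ is scalar, exchanging the order of integration gives
\begin{equation}\label{eq:swap}
 \xi_2(t)=\int_0^\infty\!\!\int_{[0,\infty)}
 \exp(A_\psi\theta)B_\psi\,z(t-\theta-\tau)\,\mu(d\tau)\,d\theta
 =(\delta\xi_1)(t);
\end{equation}
the integral converges absolutely because only $\theta,\tau\in[0,t]$ contribute.
By causality, $g=\col(\xi_2,u_2)$ on $[0,T]$. Now weight \eqref{eq:product} with
the entries of $P_0$, sum over $i,j$ and integrate, using $\xi(0)=0$. This gives
the first equality in
\begin{equation}\label{eq:key}
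\begin{aligned}
 \mathcal I_T&=\int_0^T\mat{f\\g}^\top(P_0\otimes K)\mat{f\\g}dt\\
 &=\frac1{2\pi}\int_\R p(\delta(i\omega))\,\hat f^*K\hat f\,d\omega
   \;+\;(-r)\int_T^\infty g^\top Kg\,dt .
\end{aligned}
\end{equation}
For the second, write $\int_0^T=\int_0^\infty-\int_T^\infty$. On $[0,\infty)$ use
Parseval's identity with $\hat g=\delta(i\omega)\hat f$, and on $(T,\infty)$ use
$f=0$. Both terms in the last line are nonnegative.
\end{proof}

Theorem~5 of \citet{HolSch22} is the case in which $\delta$ is rational, $A_\psi$
is Hurwitz and $K\succ0$. The identity \eqref{eq:product} and the first equality
in \eqref{eq:key} are taken from their proof. So is the use of commutation, which
goes back to \citet{Sch21} and for which the single line \eqref{eq:swap}
suffices. The difference lies in the proof that the resulting integral is
nonnegative. For this purpose they choose a minimal realization of $\delta$,
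obtain a certificate $W$ from the existence part of the nonstrict KYP lemma
\citep{Ran96}, deduce $W\preceq0$ from a Lyapunov inequality, tensor the KYP
inequality with $K$, and integrate a second dissipation inequality with storage
matrix $W\otimes K$. The second equality in \eqref{eq:key} replaces these five
steps. (We know the argument of \citet{Sch21} only from the account of
\citet{HolSch22}, who describe it as a frequency-domain proof that theirs
simplifies.)

Combining truncation, causality and Parseval's identity is classical for static
gain and passivity constraints \citep{DesVid75}. What matters here is the choice
of the truncated signal. If only $z$ is cut off, the state $\xi_1$ keeps evolving
after time $T$, and the integrand has no evident sign there. Our $f$ is in
general not a trajectory of $\psi$ beyond $T$, but it need not be one, because
$K\succeq0$ holds on the whole space.

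Parseval's identity enters where the earlier proof needs the KYP lemma, namely to
interpret the frequency-domain hypothesis on $\delta$. Suppose that this
hypothesis is instead given in the time domain, as
$\int_0^T\col(e,\delta e)^\top P_0\col(e,\delta e)\,dt\ge0$ for all scalar
$e\in L_2$ and all $T\ge0$. Write $K=\sum_jc_jc_j^\top$ and add these
inequalities for $e=c_j^\top f$. The first line of \eqref{eq:key} then gives
$\mathcal I_T\ge0$ without any transform, so the time-domain character of the
earlier proof can be retained.

\medskip
To state the stability test, we describe the filtered plant by
\[
 \mathcal A=\mat{A_\Psi&B_\Psi\smat{C\\0}\\0&A},\quad
 \mathcal B=\mat{B_\Psi\smat{D\\I}\\B},\quad
 \mathcal C=\mat{C_\Psi&D_\Psi\smat{C\\0}},\quad
 \mathcal D=D_\Psi\smat{D\\I}
\]
and consider, for a real symmetric matrix $X$, the LMIs
\begin{subequations}\label{eq:lmi}
\begin{gather}
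 \mat{\mathcal A^\top X+X\mathcal A&X\mathcal B\\\mathcal B^\top X&0}
 +\mat{\mathcal C&\mathcal D}^\top P\mat{\mathcal C&\mathcal D}\prec0,
 \label{eq:lmia}\\
 X-\diag(Z,0)\succ0.\label{eq:lmib}
\end{gather}
\end{subequations}

\begin{theo}\label{th:stab}
Let $\Vb$ be as in \eqref{eq:V} with $r\le0$. If symmetric matrices $X,Y,M$
satisfy $K(Y,M)\succeq0$ and \eqref{eq:lmi} with $P=P_0\otimes M$ and
$Z=P_0\otimes Y$, then \eqref{eq:loop} is robustly stable.
\end{theo}

This contains Theorem~6 of \citet{HolSch22}. It follows from
Theorem~\ref{th:main} by the dissipation argument of
\citet[Theorem~4]{SchVee18}, which the appendix carries out together with the
verification of well-posedness.

\section{Variations}\label{sec:var}

The last step in the proof of Theorem~\ref{th:main} uses two properties of the
quadratic form in \eqref{eq:key}: it is nonnegative on the graph of every
admissible value of the uncertainty, and it is nonpositive if its first argument
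vanishes. Both properties persist for the following value sets from
\citet{HolSch22}.

\subsection{Dynamic Full-Block Uncertainties}

For $P_0=\smat{Q&S\\S^\top&R}\in\Sym^{k+l}$ with $Q\in\Sym^k$, let
\begin{equation}\label{eq:Vfull}
 \Vb=\{V\in\C^{l\times k}:p(V)\succeq0\},\qquad
 p(V):=Q+SV+V^*S^\top+V^*RV .
\end{equation}
In this case $\psi$ has a single input, and $\Psi$ is realized by
$J_\Psi=I_{k+l}\otimes J_\psi$ for $J\in\{A,B,C,D\}$.

\begin{theo}\label{th:full}
Let $\Vb$ be as in \eqref{eq:Vfull} with $R\preceq0$, and let $Y,M$ be symmetric
with $K(Y,M)\succeq0$. Then every $\Delta\in\Delf(\Vb)$ satisfies the
finite-horizon IQC with $P=P_0\otimes M$ and $Z=P_0\otimes Y$. If, in addition,
\eqref{eq:lmi} has a solution $X$, then \eqref{eq:loop} is robustly stable.
\end{theo}

This contains Theorem~7 of \citet{HolSch22}.

\subsection{Dynamic Repeated Uncertainties in LMI Regions}

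For $Q,R\in\Sym^\nu$ and $S\in\R^{\nu\times\nu}$, let
\begin{equation}\label{eq:Vlmi}
 \Vb=\{vI_k:v\in\C,\ p(v)\succeq0\},\qquad p(v):=Q+vS+\bar vS^\top+|v|^2R,
\end{equation}
and let $\Psi=\diag(\psi,\psi)$ be as in Section~\ref{sec:main}. For a symmetric
matrix $N=(N_{ij})_{i,j=1}^\nu$ with square blocks of equal size, put
\[
 \mathcal P(N):=\sum_{i,j=1}^\nu\mat{Q_{ij}&S_{ij}\\S_{ji}&R_{ij}}\otimes N_{ij}.
\]

\begin{theo}\label{th:region}
Let $\Vb$ be as in \eqref{eq:Vlmi} with $R\preceq0$, and let
$Y\in\Sym^{\nu n_\psi}$ and $M\in\Sym^{\nu m_\psi}$ satisfy
$\mathbf K:=\big(K(Y_{ij},M_{ij})\big)_{i,j=1}^\nu\succeq0$. Then every
$\Delta\in\Delf(\Vb)$ satisfies the finite-horizon IQC with $P=\mathcal P(M)$ and
$Z=\mathcal P(Y)$. If, in addition, \eqref{eq:lmi} has a solution $X$, then
\eqref{eq:loop} is robustly stable.
\end{theo}

This contains Theorem~10 of \citet{HolSch22}: their matrix $P(P_0,N)$ is
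$\mathcal P(N)$, and their positivity LMI is $\mathbf K\succ0$ up to a
simultaneous permutation of rows and columns. Diagonal $Q,S,R$ and block diagonal
$Y,M$ give their Theorem~8 on intersections of disks and half-planes, while
$\psi=I_k$ gives their Theorem~9.

\section{Example}\label{sec:ex}

All-pass uncertainties show what the two sign hypotheses of
Theorem~\ref{th:main} are needed for. Note that the identities \eqref{eq:key}
hold without either of them.

Take $P_0=\diag(1,-1)$ and let $\delta$ be the delay by $\tau\in(0,T]$, so that
$p(\delta(i\omega))=0$. Then \eqref{eq:key} becomes
\[
 \mathcal I_T=\int_{T-\tau}^Tf^\top Kf\,dt .
\]
For continuous $z$ we get $\mathcal I_T/\tau\to f(T)^\top Kf(T)$ as $\tau\to0$.
If $(A_\psi,B_\psi)$ is controllable, then so is the filter with an integrator at
its input, and hence $f(T)=\col(\xi_1(T),z(T))$ can be any vector. For this $P_0$
and a controllable filter, $K\succeq0$ is therefore necessary for the IQC to hold
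for all delays.

Next take $P_0=\diag(-1,1)$, for which $r>0$, together with $k=1$, $\psi=1$,
$M=1$ and $\delta(\lambda)=(1-\lambda)/(1+\lambda)$. Then $K=1$, and again
$p(\delta(i\omega))=0$. The unit step $z$ yields $(\delta z)(t)=1-2\exp(-t)$ and
$\mathcal I_T=-2(1-\exp(-T))^2<0$ for $T>0$. Thus $r\le0$ cannot be dropped.

\section{Conclusion}\label{sec:con}

The dynamic S-procedure follows from the identity \eqref{eq:key}. Its first term
is nonnegative by the constraint on the Nyquist plot. Its second term is the
weighted energy that the uncertainty releases after the end of the horizon, and
it is nonnegative because $r\le0$. No state-space model of the uncertainty is
involved. The same computation covers full blocks and LMI regions with
$R\preceq0$.

\begin{thebibliography}{9}

\bibitem[Balakrishnan(2002)]{Bal02}
Balakrishnan, V. (2002). Lyapunov functionals in complex $\mu$ analysis.
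\emph{IEEE Trans. Autom. Control}, 47(9), 1466--1479.

\bibitem[Desoer and Vidyasagar(1975)]{DesVid75}
Desoer, C.A. and Vidyasagar, M. (1975). \emph{Feedback Systems: Input-Output
Properties}. Academic Press.

\bibitem[Holicki and Scherer(2022)]{HolSch22}
Holicki, T. and Scherer, C.W. (2022). A dynamic S-procedure for dynamic
uncertainties. \emph{IFAC-PapersOnLine}, doi:10.1016/j.ifacol.2022.09.331.
arXiv:2205.05366.

\bibitem[Megretski and Rantzer(1997)]{MegRan97}
Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic
constraints. \emph{IEEE Trans. Autom. Control}, 42(6), 819--830.

\bibitem[Rantzer(1996)]{Ran96}
Rantzer, A. (1996). On the Kalman--Yakubovich--Popov lemma.
\emph{Syst. Control Lett.}, 28(1), 7--10.

\bibitem[Scherer(2021)]{Sch21}
Scherer, C.W. (2021). Dissipativity and integral quadratic constraints: Tailored
computational robustness tests for complex interconnections. arXiv:2105.07401.
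Published in \emph{IEEE Control Syst. Mag.} (2022).

\bibitem[Scherer and Veenman(2018)]{SchVee18}
Scherer, C.W. and Veenman, J. (2018). Stability analysis by dynamic dissipation
inequalities: On merging frequency-domain techniques with time-domain conditions.
\emph{Syst. Control Lett.}, 121, 7--15.

\bibitem[Schwenkel et~al.(2022)]{SchKoe22}
Schwenkel, L., K\"ohler, J., M\"uller, M.A., and Allg\"ower, F. (2022). Robust
peak-to-peak gain analysis using integral quadratic constraints.
arXiv:2211.09434.

\bibitem[Seiler(2015)]{Sei15}
Seiler, P. (2015). Stability analysis with dissipation inequalities and integral
quadratic constraints. \emph{IEEE Trans. Autom. Control}, 60(6), 1704--1709.

\end{thebibliography}

\appendix
\section{Auxiliary Results and Technical Proofs}

\begin{lemm}\label{le:stab}
Let every $\Delta\in\Delf(\Vb)$ satisfy the finite-horizon IQC with terminal cost
matrix $Z$ for $\Psi^*P\Psi$, and let
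\begin{equation}\label{eq:feed}
 \mat{I\\V}^*D_\Psi^\top PD_\Psi\mat{I\\V}\succeq0\quad\text{for all }V\in\Vb .
\end{equation}
If \eqref{eq:lmi} has a solution $X$, then \eqref{eq:loop} is robustly stable.
\end{lemm}

\begin{proof}
Suppose that $z=DVz$ for some $V\in\Vb$ and $z\in\C^k$, and put $w=Vz$. Then
$\mathcal Dw=D_\Psi\col(z,Vz)$, so $w^*\mathcal D^\top P\mathcal Dw\ge0$ by
\eqref{eq:feed}. The lower right block of \eqref{eq:lmia} reads
$\mathcal D^\top P\mathcal D\prec0$. Hence $w=0$ and $z=Dw=0$, which shows that
$I-DV$ is invertible.

Let $\Delta\in\Delf(\Vb)$. Since $\Delta(\infty)\in\Vb$, the loop is a linear
differential equation with a unique solution for each $x(0)$. Drive the filter
with $u=\col(z,w)$ and put $\eta=\col(\xi,x)$. As \eqref{eq:lmi} is strict, there
is an $\varepsilon>0$, independent of $\Delta$ and $x(0)$, such that
$X-\diag(Z,0)\succeq\varepsilon I$ and
\[
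 \frac d{dt}\,\eta^\top X\eta+y^\top Py+\varepsilon\big(\|x\|^2+\|w\|^2\big)\le0 .
\]
Integrating and using $\mathcal I_T\ge0$, we obtain
\[
 \varepsilon\|x(T)\|^2+\varepsilon\int_0^T\big(\|x\|^2+\|w\|^2\big)\,dt
 \le\|X\|\,\|x(0)\|^2\quad\text{for all }T\ge0 .
\]
This is the required uniform bound. It also gives $x,w\in L_2$ and thus
$\dot x\in L_2$. So $\|x\|^2$ and its derivative are integrable, which implies
$x(t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
For $V=vI_k\in\Vb$, the matrix in \eqref{eq:feed} equals
$p(v)D_\psi^\top MD_\psi$. It is positive semidefinite because
$D_\psi^\top MD_\psi$ is the lower right block of $K$. Now apply
Theorem~\ref{th:main} and Lemma~\ref{le:stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:full}]
Fix $\Delta$, $z$ and $T$, and put $d=n_\psi+1$. Let $e_j=\col(\xi_j,u_j)$ collect
the state and the scalar input of the $j$th copy of $\psi$, $j=1,\dots,k+l$. Let
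$f$ equal $\col(e_1,\dots,e_k)$ on $[0,T]$ and zero afterwards, and put
$g=(\Delta\otimes I_d)f$. Applying \eqref{eq:swap} to each entry of $\Delta$ shows
that $g=\col(e_{k+1},\dots,e_{k+l})$ on $[0,T]$. As in \eqref{eq:key}, the
identity \eqref{eq:product} and Parseval's identity give
\begin{align*}
 \mathcal I_T&=\int_0^T\mat{f\\g}^\top(P_0\otimes K)\mat{f\\g}dt\\
 &=\frac1{2\pi}\int_\R\hat f^*\big(p(\Delta(i\omega))\otimes K\big)\hat f\,d\omega
 +\int_T^\infty g^\top\big((-R)\otimes K\big)g\,dt .
\end{align*}
Kronecker products of positive semidefinite matrices are positive semidefinite,
so $\mathcal I_T\ge0$. The matrix in \eqref{eq:feed} is $p(V)$ times the
nonnegative number $D_\psi^\top MD_\psi$, and Lemma~\ref{le:stab} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:region}]
For $a,b\in\C^{n_\psi+k}$, define
\[
 \sigma(a,b):=\mat{a\\b}^*\mathcal P(\mathbf K)\mat{a\\b},\qquad
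 G(a):=(I_\nu\otimes a)^*\mathbf K(I_\nu\otimes a)\succeq0 .
\]
The entries of $G(a)$ are $a^*K(Y_{ij},M_{ij})a$. A product of two positive
semidefinite matrices has nonnegative trace, so for $vI_k\in\Vb$ we have
\begin{equation}\label{eq:signs}
 \sigma(a,va)=\tr\big(p(v)G(a)^\top\big)\ge0,\qquad
 \sigma(0,b)=\tr\big(RG(b)^\top\big)\le0 .
\end{equation}
Take $f$ and $g$ as in the proof of Theorem~\ref{th:main}. The identity
\eqref{eq:product} does not need $Y$ and $M$ to be symmetric, so it holds for each
pair of blocks $(Y_{ij},M_{ij})$. Therefore
\[
 \mathcal I_T=\int_0^T\sigma(f,g)\,dt
 =\frac1{2\pi}\int_\R\sigma\big(\hat f,\delta(i\omega)\hat f\big)\,d\omega
 -\int_T^\infty\sigma(0,g)\,dt\ \ge\ 0 .
\]
Finally, the first inequality in \eqref{eq:signs}, restricted to $a=\col(0,z)$
with $z\in\C^k$, is \eqref{eq:feed}. Lemma~\ref{le:stab} completes the proof.
\end{proof}

\end{document}
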